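# Insecurity of Distributed Consensus Estimation under False Data Injection on Partial Channels: A Spectral Test and Sharp Divergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a stable consensus filter that operates in steady state with a positive definite error covariance. Each sensor tests its own residue and the residues of the estimates it receives. An attacker reads all channels and falsifies a given subset of them. We attach to this subset a number $\rho$, which is independent of the gains and noises and can be compared with one in polynomial time. If $\rho<1$, the mean-square error is bounded under every attack that keeps the residues within a fixed Kullback–Leibler distance of their normal laws. If $\rho\ge1$, any positive distance allows the error to diverge. Our main result is that zero distance suffices as well, under a rank condition that holds whenever the network shares no pole with the eavesdropper's Kalman filter. For $\rho>1$, a generic condition on the initial law can replace this rank condition. The resulting attacks attain the largest possible order of growth. A two-sensor example shows that the criterion of Huang et al. for partial channels has to be corrected. When distances between estimates are also monitored, the test reduces to detectability of each group of sensors joined by unattacked channels.

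**Key words:** Security; false data injection attack; distributed estimation; strict stealthiness; zero dynamics.

## 1 Introduction

False data injection is a serious threat to cyber-physical systems, because falsified data can be shaped to pass the tests meant to expose it. Conditions under which it makes the error of a single estimator unbounded were given in [2,3]. In noiseless systems, the undetectable attacks imitate a change of the initial state through the zero dynamics [4,5].

For noisy systems, Sui et al. [6] measured stealthiness by the change in the residue. They proved that destabilization without any change is possible exactly when the attacked system is not left invertible. Destabilization with a bounded change is possible exactly when there are reachable unstable zero dynamics. A second line of work measures stealthiness by the *law* of the residue. It includes Kullback–Leibler (KL) stealthiness [7,8] and attacks that transform an innovation without changing its law [9,10].

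In distributed estimation, the exchanged estimates give the attacker further targets. Vulnerability conditions are known for compromised nodes [11], for joint deception attacks [12], and for sensor and filter attacks that leave the innovation and consensus signals unchanged [13]. For the consensus filter of [14], attacks on all channels were studied in [15,16].

The closest work is that of Huang, Polycarpou, Yang, Li and Tang [1]. Their attacker eavesdrops, falsifies only some channels, and must preserve the laws of two types of residues. They give a rank criterion when all channels are attacked, and a criterion for partial channels [1, Theorem 2]. The latter requires a search over infinite sequences, and KL stealthiness is left as future work. Moreover, that criterion describes attacks that leave the *values* of the residues unchanged, whereas the problem only asks for their *laws* to be unchanged. We show that this difference changes the answer.

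Under the steady-state assumptions of Section 2, our contributions are as follows.

1) We give a finite test, $\rho\ge1$, for an arbitrary set of attacked channels (**Theorem 1**). It is necessary for insecurity at every KL level and sufficient at every positive level. It is also sufficient for strict stealthiness under a rank condition (C1), or, if $\rho>1$, under a generic initial condition (C2).

2) Under the same conditions, we determine the largest order of growth of the error and attain it almost surely by a strictly stealthy attack (**Theorem 2**). This includes modes on the unit circle, where the attacker must keep acting on the residues forever without changing their laws.

3) For the distance detector of [1], where only a necessary condition was known for partial channels, we give a necessary and sufficient one (**Theorem 3**). It holds at positive KL levels, and for strict stealthiness under (C1). It also gives the least number of channels that must be protected.

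At positive KL levels, the threshold in 1) is a network form of the one in [6], and it rests on standard geometric control [17]. The main novelty is that the same threshold and the same growth rates hold with no tolerance at all. Our attack combines the initial-state view of [4,5] with a law-preserving transformation in the spirit of [9]. We apply this transformation to the estimation error, along the zero dynamics. One degenerate case of strict stealthiness remains open (Remark 3).

Section 2 describes the system and Section 3 contains the security analysis. Section 4 treats protection, Section 5 gives an example, and Section 6 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, $X^+$ is the pseudoinverse, and $\|\cdot\|$ is the Euclidean or spectral norm. Real subspaces are complexified when applied to complex vectors. The letter $c$ denotes positive constants that do not depend on time.

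## 2 System Description

### 2.1 Process Model

A process with state $x(k)\in\mathbb R^n$ is observed by $N\ge2$ sensors:
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).\tag{1}$$
The noises are independent white Gaussian sequences with zero means and covariances $Q\ge0$ and $R_i>0$. The sensors form a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with Laplacian $L$. A pair $(i,j)\in\mathcal E$ is a channel from $j$ to $i$. Sensor $i$ has in-neighbor set $\mathcal N_i$ and in-degree $d_i$. We put $\bar n=Nn$.

### 2.2 Distributed Estimator

With $0<\varepsilon<1/\max_id_i$, sensor $i$ runs
$$\hat x_i(k+1)=A\hat x_i(k)+K_i[y_i(k)-C_i\hat x_i(k)]-\varepsilon A\sum_{j\in\mathcal N_i}[\hat x_i(k)-\hat x_j(k)].\tag{2}$$
Let $W=I_N-\varepsilon L$, and let $K,C,R$ be block diagonal with blocks $K_i,C_i,R_i$. The errors $e_i=x-\hat x_i$, stacked into $e$, satisfy
$$e(k+1)=Fe(k)+\mathbf 1\otimes w(k)-Kv(k),\qquad F=W\otimes A-KC.\tag{3}$$

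**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $(A,Q^{1/2})$ is stabilizable.

**Assumption 3.** $F$ is Schur stable. The pair $(x(0),\hat x(0))$ is zero-mean Gaussian and independent of the noises. The covariance of $e(0)$ is the solution $\bar P$ of
$$\bar P=F\bar PF^T+\mathbf 1\mathbf 1^T\otimes Q+KRK^T,\tag{4}$$
and $\bar P>0$.

This is the steady-state setting of [1], except that the gains need not be optimal.

### 2.3 False Data Detector

Sensor $i$ monitors $z_i=y_i-C_i\hat x_i$ and $z_{ij}=y_i-C_i\hat x_j$ for $j\in\mathcal N_i$. We index all these residues by $\ell$ and stack them as
$$z(k)=He(k)+H_vv(k).\tag{5}$$
In normal operation, $z_\ell(k)\sim\mathcal N(0,\Sigma_\ell)$ with $\Sigma_\ell>0$.

### 2.4 Attack Model

Let $\Gamma\subseteq\mathcal E$ be the set of attacked channels. Sensor $i$ receives $\hat x_j^a(k)+a_{ij}(k)$, where $a_{ij}=0$ outside $\Gamma$ and the superscript $a$ marks quantities under attack. As in [1], the attacker knows the model and reads every channel. The stacked injection $a(k)$ may thus be any measurable function of $\hat x^a(0),\dots,\hat x^a(k)$ and of private randomness.

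Put $\delta=\hat x^a-\hat x$ and $r=z-z^a$. Then $e^a=e-\delta$, and
$$\delta(k+1)=F\delta(k)+Ba(k),\qquad r(k)=H\delta(k)+Da(k),\qquad\delta(0)=0.\tag{6}$$
Here $(Ba)_i=\varepsilon A\sum_{j\in\mathcal N_i}a_{ij}$, and the blocks of $r$ are $C_i\delta_i$ and $C_i(\delta_j+a_{ij})$. The attacker can compute $\delta(k)$, so it knows the normal estimate $\hat x(k)$ at time $k$.

**Definition 1.** Let $\kappa\ge0$. An attack is *$\kappa$-stealthy* if
$$D_{\rm KL}\big(\text{law of }z^a_\ell(k)\,\big\|\,\mathcal N(0,\Sigma_\ell)\big)\le\kappa\qquad\text{for all }\ell\text{ and }k.$$
The filter is *$\kappa$-insecure* for $\Gamma$ if some $\kappa$-stealthy attack on $\Gamma$ gives $\|e^a(k)\|\to\infty$ almost surely. Otherwise it is *$\kappa$-secure*.

The case $\kappa=0$ is strict stealthiness, and gives [1, Definition 1] for a given $\Gamma$. The case $\kappa>0$ is the per-instant KL constraint used in [8].

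### 2.5 Problems of Interest

1) Can insecurity for a given $\Gamma$ be decided by a finite computation?

2) How fast can the error grow, and does strict stealthiness slow it down?

3) Which channels have to be protected?

## 3 Security Analysis

### 3.1 Hidden modes of the attacked channels

Let $\mathcal V_\Gamma$ be the set of sensors with at least one attacked incoming channel. For each sensor, define
$$\mathcal U_i=\mathrm{null}(C_i)\ \cap\ A\,\mathrm{null}(C_i)\ \cap\bigcap_{s:\,(s,i)\in\mathcal E\setminus\Gamma}\mathrm{null}(C_s).\tag{7}$$

**Definition 2.** A complex number $\lambda\ne0$ is a *hidden mode* of $\Gamma$ if there is $\delta\ne0$ such that
$$\delta_i\in\mathcal U_i\quad(i\in\mathcal V),\qquad\lambda\delta_i=A\sum_jW_{ij}\delta_j\quad(i\notin\mathcal V_\Gamma).\tag{8}$$
We write $\rho=\rho(\Gamma)\in[0,\infty]$ for the supremum of their moduli, with $\rho=0$ if there are none.

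Neither the gains nor the noise covariances appear in (8). To compute $\rho$, set $\mathcal Z_0=\mathbb R^{\bar n}$ and
$$\mathcal Z_{t+1}=\{\delta:\ H\delta+Da=0\text{ and }F\delta+Ba\in\mathcal Z_t\text{ for some }a\}.$$
Thus $\mathcal Z_t$ is the set of states from which $r$ can be held at zero for $t$ steps. These subspaces decrease and are constant for $t\ge\bar n$. Their limit $\mathcal Z$ is the weakly unobservable subspace [17]. Let the columns of $Z$ be an orthonormal basis of $\mathcal Z$. By the definition of $\mathcal Z$, there are real matrices $G$ and $J$ with
$$FZ+BG=ZJ,\qquad HZ+DG=0.\tag{9}$$

**Lemma 1.** *If $\mathcal Z\cap B\,\mathrm{null}(D)\ne\{0\}$, then every $\lambda\ne0$ is a hidden mode and $\rho=\infty$. Otherwise, the hidden modes are the nonzero eigenvalues of $J$.*

**Proof.** We first show that, for $\lambda\ne0$, condition (8) is equivalent to the existence of $a$ with
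$$\lambda\delta=F\delta+Ba,\qquad H\delta+Da=0.\tag{10}$$
Put $\delta_{ij}=\delta_j+a_{ij}$. The second equation in (10) says that $\delta_i$ and all $\delta_{ij}$ lie in $\mathrm{null}(C_i)$. Given this, the first equation reads
$$\lambda\delta_i=A\Big(W_{ii}\delta_i+\varepsilon\sum_{j\in\mathcal N_i}\delta_{ij}\Big).\tag{11}$$
Since $\delta_{ij}=\delta_j$ outside $\Gamma$, (8) follows.

Conversely, assume (8). Then $\delta_j\in\mathrm{null}(C_i)$ for every unattacked channel $(i,j)$, and (11) holds for $i\notin\mathcal V_\Gamma$. For $i\in\mathcal V_\Gamma$, at least one $\delta_{ij}$ can be chosen freely in $\mathrm{null}(C_i)$. The bracket in (11) then ranges over all of $\mathrm{null}(C_i)$. As $\lambda\delta_i\in A\,\mathrm{null}(C_i)$, equation (11) can be met.

Now suppose that $Da^\circ=0$ and $Ba^\circ=Zb\ne0$. For any $\lambda$, the underdetermined system $(\lambda I-J)\zeta=\eta b$ has a nonzero solution $(\zeta,\eta)$. Here $\zeta\ne0$ because $b\ne0$. Then $\delta=Z\zeta$ and $a=G\zeta+\eta a^\circ$ solve (10).

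Finally, suppose that the intersection is trivial. A solution of (10) generates a trajectory $\lambda^k\delta$ with $r\equiv0$, so $\delta=Z\zeta$ for some $\zeta$. By (9), $D(a-G\zeta)=0$ and $B(a-G\zeta)=Z(\lambda I-J)\zeta$. Hence $J\zeta=\lambda\zeta$. Conversely, each eigenvector $\zeta$ of $J$ gives the solution $(Z\zeta,G\zeta)$ of (10). ∎

Deciding whether $\rho<1$ therefore takes $O(\bar n)$ null-space computations and one Schur stability test. The number of arithmetic operations is polynomial in the size of the model.

**Lemma 2.** *Let $\rho<\infty$ and put $\xi=Z^T\delta$. There is a constant $c$ such that every trajectory of (6) satisfies*
$$\|\delta(k)-Z\xi(k)\|+\|\xi(k+1)-J\xi(k)\|\le c\sum_{t=0}^{\bar n}\|r(k+t)\|.\tag{12}$$

**Proof.** The two vectors on the left, and $(r(k),\dots,r(k+\bar n))$, are linear functions of $(\delta(k),a(k),\dots,a(k+\bar n))$. These functions do not depend on $k$. It suffices to show that the two vectors vanish when all these values of $r$ do, since they then factor linearly through $(r(k),\dots,r(k+\bar n))$.

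In that case $\delta(k)$ and $\delta(k+1)$ lie in $\mathcal Z_{\bar n}=\mathcal Z$, so $\delta(k)=Z\xi(k)$. By (9), $a(k)-G\xi(k)\in\mathrm{null}(D)$, and its image under $B$ is $Z[\xi(k+1)-J\xi(k)]$. This image is zero by Lemma 1. ∎

### 3.2 Information available to the eavesdropper

Let $\mathcal F_k$ be the $\sigma$-field generated by $\hat x(0),\dots,\hat x(k)$. At time $k$ the attacker can compute
$$s(k)=\mathbb E[e(k)\mid\mathcal F_k],\qquad X_k=\mathrm{Cov}(s(k)).$$
Our strictly stealthy attack needs $X_k>0$ at the instants when it uses $s(k)$. We consider two conditions.

**(C1)** The pair $(F,\Upsilon)$ is controllable, where $\Upsilon=[\,\bar P(L\otimes I_n)^T,\ (F\bar PC^T-KR)K^T\,]$.

**(C2)** The matrix $\mathrm{Cov}(e(0),\hat x(0))$ is nonsingular.

To interpret (C1), note that the transmitted data reveal all the signals $K_iy_i$. The steady-state Kalman predictor driven by these signals has state matrix $A_c=A(I+\Pi\Omega)^{-1}$. Here
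$$\Omega=\sum_iC_i^TK_i^T(K_iR_iK_i^T)^+K_iC_i,$$
and $\Pi$ is the stabilizing solution of $\Pi=A\Pi(I+\Omega\Pi)^{-1}A^T+Q$.

**Lemma 3.** *Under Assumptions 1–3:*

1) *(C1) implies that $X_k\ge cI$ for all $k\ge\bar n$, and (C2) implies that $X_0>0$.*

2) *(C1) holds whenever $F$ and $A_c$ have no common eigenvalue.*

**Proof.** See Appendix A. ∎

Condition (C2) holds when $e(0)$ is independent of $x(0)$, and it is generic. Indeed, with $Y=\mathrm{Cov}(e(0),x(0))$, the matrix in (C2) equals $Y(\mathbf 1^T\otimes I_n)-\bar P$. Its determinant is a polynomial in $Y$ that is nonzero at $Y=0$.

### 3.3 Insecurity condition and divergence rate

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Gamma\subseteq\mathcal E$ be arbitrary.*

1) *If $\rho<1$, the filter is $\kappa$-secure for every $\kappa\ge0$.*

2) *If $\rho\ge1$, the filter is $\kappa$-insecure for every $\kappa>0$.*

3) *If $\rho\ge1$, the filter is also $0$-insecure in each of the following cases: (a) $\rho=\infty$; (b) (C1) holds; (c) $\rho>1$ and (C2) holds.*

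*In particular, under (C1) and for every $\kappa\ge0$, the filter is $\kappa$-insecure if and only if (8) has a nonzero solution for some $|\lambda|\ge1$.*

We prove a quantitative version. For $1\le\rho<\infty$, let $\nu$ be the size of the largest Jordan block of $J$ among the eigenvalues of modulus $\rho$. Define
$$g(k)=\begin{cases}1,&\rho<1,\\ k^{\nu},&\rho=1,\\ k^{\nu-1}\rho^k,&1<\rho<\infty.\end{cases}$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

1) *If $\rho<\infty$, there is a constant $c$ such that, for all $\kappa\ge0$, every $\kappa$-stealthy attack satisfies $\mathbb E\|e^a(k)\|^2\le c(1+\kappa)g(k)^2$ for all $k\ge1$.*

2) *Let $1\le\rho<\infty$. Suppose that $\kappa>0$, or that $\kappa=0$ and (b) or (c) holds. Then some $\kappa$-stealthy attack satisfies*
$$\liminf_{k\to\infty}\|e^a(k)\|/g(k)>0\quad\text{almost surely}.$$
*For $\kappa=0$, this attack preserves the joint law of all residues at each instant. In case (c), it preserves the law of the entire process $\{z(k)\}_{k\ge0}$.*

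3) *If $\rho=\infty$, an attack with $z^a\equiv z$ can make $\|\delta(k)\|$ exceed any prescribed sequence for all $k\ge1$.*

**Proof of Theorems 1 and 2.** We use repeatedly that a sequence of Gaussian vectors with bounded means and covariances is $o(k)$ almost surely, by the Borel–Cantelli lemma.

*Step 1: the upper bound.* For probability measures $P_1,P_0$ and a measurable $f\ge0$, the Donsker–Varadhan inequality [18] states that
$$\mathbb E_{P_1}f\le D_{\rm KL}(P_1\|P_0)+\ln\mathbb E_{P_0}\exp f.$$
Taking $f(z)=z^T\Sigma_\ell^{-1}z/4$ gives
$$\mathbb E\big[z^a_\ell(k)^T\Sigma_\ell^{-1}z^a_\ell(k)\big]\le4\kappa+2\ln2\cdot\dim z_\ell.$$
Hence $\mathbb E\|r(k)\|^2\le c(1+\kappa)$. By (12), $\xi(0)=0$ and Minkowski's inequality,
$$\big(\mathbb E\|\delta(k)\|^2\big)^{1/2}\le c\sqrt{1+\kappa}\,\Big(1+\sum_{t<k}\|J^t\|\Big)\le c'\sqrt{1+\kappa}\;g(k).$$
This proves part 1) of Theorem 2. If $\rho<1$, Fatou's lemma gives $\liminf\|e^a(k)\|<\infty$ almost surely, which proves part 1) of Theorem 1.

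*Step 2: the case $\rho=\infty$.* Take $a^\circ$ and $b$ as in the proof of Lemma 1. Inject $a(k)=G\zeta(k)+\eta_ka^\circ$, where $\zeta(k+1)=J\zeta(k)+\eta_kb$ and $\zeta(0)=0$. Then $\delta=Z\zeta$ and $r\equiv0$. Choosing each $\eta_k$ large enough proves part 3) of Theorem 2. With $\|\delta(k)\|\ge k$, it also proves Theorem 1 for $\rho=\infty$.

From now on $1\le\rho<\infty$. The rest of Theorem 1 follows from part 2) of Theorem 2, which we now prove.

*Step 3: a shadow error.* Fix a real unit vector $b$ and put $u=Zb$. Let $\chi(k)$ be any scalar that the attacker can compute at time $k$. Starting from $\zeta(-1)=0$ and $h(-1)=0$, define
$$\zeta(k)=J\zeta(k-1)+b\chi(k),\qquad h(k)=Fh(k-1)+u\chi(k),\qquad a(k)=G\zeta(k).\tag{13}$$
By (9) and induction, $\delta(k)=Z\zeta(k)-h(k)$, and therefore $r(k)=-Hh(k)$. With the *shadow error* $\tilde e=e+h$, we obtain
$$z^a(k)=H\tilde e(k)+H_vv(k),\qquad e^a(k)=\tilde e(k)-Z\zeta(k).\tag{14}$$
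So the detectors see only $\tilde e$, while the damage is carried by $\zeta$. In both attacks below, $\tilde e(k)$ is Gaussian with bounded mean and covariance. For divergence it thus suffices to show that $\liminf\|\zeta(k)\|/g(k)>0$ almost surely.

*Step 4: a resonant input.* Let $\lambda=\rho\exp(\mathrm i\omega)$ be an eigenvalue of $J$ with a Jordan block of size $\nu$. Choose a complex row vector $l$ with $l(J-\lambda I)^\nu=0$ and $l_1=l(J-\lambda I)^{\nu-1}\ne0$. Choose $b$ with $l_1b\ne0$. The binomial formula gives
$$lJ^jb=\binom j{\nu-1}\lambda^{j-\nu+1}\,l_1b+O(j^{\nu-2}\rho^j),\tag{15}$$
with no remainder if $\nu=1$.

Given a starting time $T$, set $\beta^\circ(k)=0$ for $k<T$. If $\rho>1$, let $\beta^\circ(T)=1$ and $\beta^\circ(k)=0$ for $k>T$. If $\rho=1$, let $\beta^\circ(k)=\cos((k-T)\omega)$ for $k\ge T$. We claim that $\zeta^\circ(k)=\sum_{t\le k}J^{k-t}b\,\beta^\circ(t)$ satisfies
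$$\liminf_{k\to\infty}\|\zeta^\circ(k)\|/g(k)>0.\tag{16}$$
For $\rho>1$, this follows directly from (15). For $\rho=1$, shift time so that $T=0$. Then
$$l\zeta^\circ(k)=\lambda^{k-\nu+1}l_1b\sum_{t=0}^k\binom{k-t}{\nu-1}\lambda^{-t}\cos t\omega+O(k^{\nu-1}).$$
The real part of the sum is $\sum_t\binom{k-t}{\nu-1}\cos^2t\omega$. The Cesàro mean of $\cos^2t\omega$ tends to $1/2$ or $1$. Hence the terms with $t\le k/2$ already contribute at least $ck^\nu$ for large $k$, and (16) follows.

*Step 5: the attack for $\kappa>0$.* Take $T=0$ and $\chi(k)=\eta\beta^\circ(k)$. Since $F$ is stable, $h$ is deterministic with $\|h(k)\|\le c\eta$. Each residue is shifted by $O(\eta)$, so its KL divergence is $O(\eta^2)\le\kappa$ for small $\eta>0$. Also $\zeta=\eta\zeta^\circ$, and (16) applies.

*Step 6: the attack for $\kappa=0$.* We now choose $\chi$ so that $\tilde e(k)$ has exactly the normal law. Take $T=0$ if (c) holds, and $T=\bar n$ otherwise. Put $\beta_k=\eta\beta^\circ(k)$. By Lemma 3, $X_k^{-1}$ exists and is uniformly bounded over the instants with $\beta_k\ne0$.

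The attacker draws one private variable $\theta\sim\mathcal N(0,1)$ and defines
$$s^-(k)=s(k)+Fh(k-1),\qquad\pi_k=\mathbb E[s^-(k)\theta].$$
If $\beta_k=0$, it sets $\chi(k)=0$. Otherwise it sets
$$\hat\theta_k=\frac{\theta-\pi_k^TX_k^{-1}s^-(k)}{\sqrt{1-\pi_k^TX_k^{-1}\pi_k}},$$
$$\chi(k)=-\tfrac12\beta_k^2\,u^TX_k^{-1}s^-(k)+\beta_k\sqrt{1-\tfrac14\beta_k^2u^TX_k^{-1}u}\;\hat\theta_k.\tag{17}$$
All coefficients are deterministic, so all variables are zero-mean and jointly Gaussian.

We show by induction that, for small $\eta$, (17) is well defined and
$$s^-(k)\sim\mathcal N(0,X_k),\qquad\mathrm{Var}\,\chi(k)=\beta_k^2,\qquad s(k)+h(k)\sim\mathcal N(0,X_k).\tag{18}$$
Put $\tilde w(0)=s(0)$ and $\tilde w(k)=s(k)-Fs(k-1)$ for $k\ge1$. By (3), $\mathbb E[s(k)\mid\mathcal F_{k-1}]=Fs(k-1)$. Hence $\tilde w(k)$ is independent of $(\mathcal F_{k-1},\theta)$, and $X_k=FX_{k-1}F^T+\mathrm{Cov}(\tilde w(k))$. Moreover,
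$$s^-(k)=F[s(k-1)+h(k-1)]+\tilde w(k).\tag{19}$$
So the third claim of (18) at time $k-1$ gives the first claim at time $k$. At $k=0$, the first claim is immediate.

Next, $\pi_k=\sum_{t<k}F^{k-t}u\,\mathbb E[\chi(t)\theta]$. The second claim at earlier times gives $|\mathbb E[\chi(t)\theta]|\le\eta$, so
$$\|\pi_k\|\le\eta\sum_{t\ge1}\|F^t\|.\tag{20}$$
Therefore one small $\eta$ makes both radicands in (17) at least $1/2$ at all times. The variable $\hat\theta_k$ has unit variance and is uncorrelated with $s^-(k)$. Consequently,
$$\mathrm{Var}\,\chi(k)=\beta_k^2,\qquad\mathbb E[s^-(k)\chi(k)]=-\tfrac12\beta_k^2u.$$
These identities are trivial when $\beta_k=0$. Since $s(k)+h(k)=s^-(k)+u\chi(k)$, its covariance is
$$X_k-\beta_k^2uu^T+\beta_k^2uu^T=X_k.$$
This completes the induction.

Now $e(k)-s(k)$ is independent of $(\mathcal F_k,\theta)$ and has covariance $\bar P-X_k$. By (18), $\tilde e(k)\sim\mathcal N(0,\bar P)$. As $\tilde e(k)$ is independent of $v(k)$, equation (14) shows that $z^a(k)$ has the law of $z(k)$.

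In case (c), $\chi$ is nonzero only at $k=0$. Then $\tilde e$ obeys (3) from an initial value that has law $\mathcal N(0,\bar P)$ and is independent of the noises. Hence the whole process $z^a$ has the law of $z$.

*Step 7: divergence for $\kappa=0$.* If $\rho>1$, then $\zeta(k)=\chi(T)\zeta^\circ(k)$ with $\chi(T)\sim\mathcal N(0,\eta^2)$. Since $\chi(T)\ne0$ almost surely, (16) finishes the proof.

Let $\rho=1$. Every variable above is a linear function of $\theta$ and of the independent vectors $\tilde w(t)$. Write each variable $y$ as $\mathbb E[y\theta]\,\theta+y'$, where $y'$ depends only on the $\tilde w(t)$. From (17) and (20), uniformly in $k$,
$$\mathbb E[\chi(k)\theta]=\beta_k+O(\eta^3),\qquad\chi'(k)=f_k^T(s^-)'(k)\quad\text{with}\quad\|f_k\|=O(\eta^2).$$
The first relation and $\sum_{t\le k}\|J^t\|=O(k^\nu)$ give
$$\mathbb E[\zeta(k)\theta]=\eta\zeta^\circ(k)+O(\eta^3k^\nu).$$
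By (16), for a sufficiently small fixed $\eta$, this vector has norm at least $c\eta k^\nu$ for all large $k$.

It remains to control $\zeta'$. By (19),
$$(s^-)'(k+1)=F(I+uf_k^T)(s^-)'(k)+\tilde w(k+1).$$
Choose a norm in which $F$ is a strict contraction. For small $\eta$, the transition matrices $\Phi(j,t)$ of this recursion decay exponentially in $j-t$, uniformly in $t$. The coefficient of $\tilde w(t)$ in $\zeta'(k)$ is therefore
$$\sum_{j=t}^kJ^{k-j}b\,f_j^T\Phi(j,t)=O(k^{\nu-1}).$$
The $\tilde w(t)$ are independent with covariances at most $\bar P$, so $\mathbb E\|\zeta'(k)\|^2=O(k^{2\nu-1})$. Since $\zeta'(k)$ is Gaussian, $\mathbb E\|\zeta'(k)/k^\nu\|^4=O(k^{-2})$, which is summable. Thus $\zeta'(k)/k^\nu\to0$ almost surely, and
$$\liminf_{k\to\infty}\|\zeta(k)\|/k^\nu\ge c\eta|\theta|>0\quad\text{almost surely}.\qquad∎$$

By Fatou's lemma, part 2) of Theorem 2 shows that the order $g(k)^2$ in part 1) cannot be lowered. Under (C1), tightening the KL tolerance all the way to zero changes neither the set of insecure networks nor the order of the worst damage.

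**Remark 1.** If $\Gamma=\mathcal E$, the second group of equations in (8) is empty. Then $\rho$ is $0$ or $\infty$, and it is $\infty$ exactly when $\mathrm{null}(C_i)\cap A\,\mathrm{null}(C_i)\ne\{0\}$ for some $i$. This is the condition of [1, Theorem 1]. The range $0<\rho<\infty$ is thus specific to partial channels.

**Remark 2.** Eavesdropping is essential when $\rho<\infty$. Suppose that $a$ is independent of the noises and of the initial data. Then $r(k)$ is independent of $z(k)$, and comparing characteristic functions shows that strict stealthiness forces $r\equiv0$. Lemma 2 then gives $\delta\equiv0$. For such attackers the exact criterion is $\rho=\infty$, which is the non-invertibility condition of [6, Theorem 1].

**Remark 3.** Theorem 1 leaves one case open. It has $\kappa=0$ and $1\le\rho<\infty$, condition (C1) fails, and in addition $\rho=1$ or (C2) fails. We do not know whether the filter is always $0$-insecure there. This case needs two coincidences. First, $F$ and $A_c$ must share an eigenvalue. Second, the initial law must be nongeneric or $\rho$ must equal one exactly, although scaling $A$ scales $\rho$ by the same factor.

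## 4 Protection Strategy

### 4.1 Protection based on the distance between local estimates

Following [1,16], let sensor $i$ also monitor $\mu_{ij}=\hat x_i-\hat x_j=e_j-e_i$ for $j\in\mathcal N_i$. We add these signals to the residues in Definition 1. Their covariances are positive definite because $\bar P>0$.

A *cluster* is a connected component of $(\mathcal V,\mathcal E\setminus\Gamma)$, with directions ignored. For a cluster $\mathcal C$, let $C_{\mathcal C}$ stack the matrices $C_i$, $i\in\mathcal C$. Let $\mathcal O_{\mathcal C}$ be the unobservable subspace of $(A,C_{\mathcal C})$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let the distances be monitored. Suppose that $\kappa>0$, or that $\kappa=0$ and (C1) holds. A $\kappa$-stealthy attack can achieve $\|e_i^a(k)\|\to\infty$ almost surely if and only if $(A,C_{\mathcal C})$ is not detectable, where $\mathcal C$ is the cluster of $i$.*

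*Moreover, parts 1) and 2) of Theorem 2 hold for $e_i^a$, with $\rho$ and $\nu$ computed from the restriction of $A$ to $\mathcal O_{\mathcal C}$.*

**Proof.** Equations (5) and (6) remain valid, with additional blocks $\delta_j+a_{ij}-\delta_i$ in $r$. The matrix $D$ is now injective, so $\mathcal Z\cap B\,\mathrm{null}(D)=\{0\}$. Lemma 2 and Steps 1 and 3–7 use only this property and equations (3)–(6) and (9), so they still apply.

The equation $r(k)=0$ now says that $C_i\delta_i=0$ for all sensors and $\delta_j+a_{ij}=\delta_i$ for all channels. It implies $\delta_i(k+1)=A\delta_i(k)$. On unattacked channels it requires $\delta_i=\delta_j$, and on attacked channels it only determines $a_{ij}$. Hence $\mathcal Z$ consists of the vectors that are constant on each cluster $\mathcal C$, with value in $\mathcal O_{\mathcal C}$.

In an orthonormal basis adapted to the clusters, $J$ is block diagonal, and its blocks represent the restrictions of $A$ to the spaces $\mathcal O_{\mathcal C}$. The component $(Z\xi)_i$ depends only on the block of the cluster of $i$. Applying (12) to that block gives the upper bound.

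For the lower bound, choose $b$ in that block. Then $\|(Z\zeta)_i\|=\|\zeta\|/\sqrt{\mathrm{card}(\mathcal C)}$, and Steps 3–7 apply. Finally, the block is Schur stable exactly when $(A,C_{\mathcal C})$ is detectable. ∎

For partial channels, [1, Lemma 4] gives only a necessary condition. For all channels, the attack in the proof of [1, Theorem 3] shifts a residue slightly at the first step, whereas ours preserves its law exactly. Theorem 3 also shows that instability and unobservability must occur in the *same* mode of $A$.

### 4.2 Allocation of encoded channels

We idealize an encoded channel as one that can be read but not falsified, and we do not study the cracking of the code. If $\mathcal P$ is the set of encoded channels, the strongest attacker uses $\Gamma=\mathcal E\setminus\mathcal P$.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $\kappa>0$, or that $\kappa=0$ and (C1) holds.*

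1) *Without the distance detector, $\mathcal P$ makes the filter $\kappa$-secure if and only if $\rho(\mathcal E\setminus\mathcal P)<1$. An inclusion-minimal such set can be found with $\mathrm{card}(\mathcal E)$ evaluations of this test.*

2) *With the distance detector, the least number of encoded channels that makes the filter $\kappa$-secure is $N-N^*\le N-1$. Here $N^*$ is the largest number of parts in a partition of $\mathcal V$ into weakly connected sets $\mathcal C$ with $(A,C_{\mathcal C})$ detectable.*

**Proof.** The equivalence in 1) is Theorem 1. By (10), $\rho(\Gamma)$ is nondecreasing in $\Gamma$. Also $\rho(\emptyset)<1$, because the hidden modes of $\emptyset$ are eigenvalues of $F$. So we may start from $\mathcal P=\mathcal E$, visit each channel once, and remove it whenever the test still succeeds.

For 2), Theorem 3 and its upper bound show that security holds exactly when all components of $(\mathcal V,\mathcal P)$ are detectable. A graph with at most $N^*$ components has at least $N-N^*$ edges, and spanning trees of an optimal partition attain this number. Finally, $N^*\ge1$. Indeed, an eigenvector $p$ of $A$ annihilated by all $C_i$ gives the eigenvector $\mathbf 1\otimes p$ of the stable matrix $F$, with the same eigenvalue. ∎

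## 5 Example

Take two sensors connected in both directions, with $\varepsilon=1/3$, $R_1=R_2=1$, and
$$A=\mathrm{diag}\big(\tfrac12,\tfrac13,\tfrac14,\tfrac15\big),\qquad Q=\gamma(I-A^2),$$
$$C_1=\Big[\tfrac1{2-\tau},\ \tfrac1{3-\tau},\ \tfrac1{4-\tau},\ 0\Big],\qquad C_2=[1,1,1,1],$$
where $0<\tau<2$. We use the optimal steady-state gains of [1]. Appendix B verifies Assumptions 1–3 and (C1) for each $\tau$ and all sufficiently small $\gamma>0$. Only the channel $(1,2)$ is attacked, and distances are not monitored.

The space $\mathcal U_2$ is defined by $C_2\delta_2=C_2A^{-1}\delta_2=0$. It is spanned by $[1,-2,1,0]^T$ and $[0,1,-2,1]^T$. With $q=2/(3\lambda)$, the equation for sensor 2 in (8) becomes
$$\delta_1=3\lambda(A^{-1}-qI)\delta_2.$$
Then $C_2\delta_1=0$ automatically, and $\delta_1\in\mathcal U_1$ reduces to $C_1\delta_1=C_1A^{-1}\delta_1=0$. Since $C_1(A^{-1}-\tau I)=[1,1,1,0]$, these conditions say that $C_1\delta_1$ and the fourth entry of $\delta_1$ vanish. In the above basis of $\mathcal U_2$, they form a triangular $2\times2$ system. After division by $3\lambda$, its determinant is
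$$\frac{2(\tau-q)(5-q)}{(2-\tau)(3-\tau)(4-\tau)}.$$
The hidden modes are therefore $2/(3\tau)$ and $2/15$. By Theorem 1, the filter is $0$-insecure exactly when $\tau\le2/3$. Thus one attacked channel can suffice even though the process is stable.

We compare this with [1, Theorem 2]. That criterion asks for a nontrivial solution of a recursion whose solutions are the trajectories of the dynamics (6) with $r\equiv0$. It does not specify the initial value, and the example contradicts both readings.

- **Zero initial value.** For $\tau=1/3$ we have $\rho=2$, so by Lemma 2 the only solution is zero. Yet a strictly stealthy attack makes the error grow at least like $2^k$. The criterion is not necessary.
- **Free initial value.** For $\tau=1$, the hidden mode $2/3$ gives a solution that never vanishes. Yet every $\kappa$-stealthy attack leaves the mean-square error bounded. The criterion is not sufficient.

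In both cases the determinant is a quadratic with simple roots, so the hidden modes persist under small changes of $A$, $C_1$ and $C_2$.

## 6 Conclusion

For the steady-state consensus filter, insecurity under attacks on partial channels is governed by the hidden modes (8). The test $\rho\ge1$ is exact at every positive KL level, and it is exact for strict stealthiness under (C1). In these settings, a finite $\rho$ and the Jordan index $\nu$ also give the largest order of growth of the error. Monitoring distances turns the test into detectability of the clusters. The degenerate case in Remark 3 remains open, as does the extension to time-varying consensus gains.

## Appendix

### A Proof of Lemma 3

*Part 1).* For $k\ge1$, let $o(k)$ stack the two vectors
$$(L\otimes I_n)e(k)=-(L\otimes I_n)\hat x(k),$$
$$K[Ce(k-1)+v(k-1)]=\hat x(k)-(W\otimes A)\hat x(k-1).$$
The right-hand sides show that $o(k)$ is $\mathcal F_k$-measurable. By (3), $\mathrm{Cov}(e(k),o(k-t))=F^t\Upsilon$ for $0\le t<k$.

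Under (C1), no nonzero functional of $e(k)$ is uncorrelated with all of $o(k),\dots,o(k-\bar n+1)$. The conditional mean of $e(k)$ given these vectors therefore has a positive definite covariance. By stationarity, this covariance is the same for all $k\ge\bar n$, and $X_k$ dominates it. Under (C2), the same argument with $\hat x(0)$ gives $X_0>0$.

*Part 2).* We first check that $\Pi$ exists. If $Ap=\lambda p$ and $\Omega p=0$ with $p\ne0$, then $K_iC_ip=0$ for all $i$. So $\mathbf 1\otimes p$ is an eigenvector of $F$, and $|\lambda|<1$. Thus $(A,\Omega)$ is detectable. With Assumption 2, this gives a stabilizing solution $\Pi\ge0$ [19].

Suppose that (C1) fails. By the Popov–Belevitch–Hautus test, there is $\phi\ne0$ with $F^T\phi=\sigma\phi$ and $\Upsilon^T\phi=0$. Here $|\sigma|<1$. The first block of $\Upsilon$ and Assumption 1 give $\bar P\phi=\mathbf 1\otimes p$, and $p\ne0$ because $\bar P>0$. The second block gives
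$$K_iR_iK_i^T\phi_i=\sigma K_iC_ip\qquad(i\in\mathcal V).\tag{A.1}$$
Put $\psi=\sum_i\phi_i$. Applying (4) to $\phi$ and using (A.1), we get
$$p=\sigma Ap+Q\psi.\tag{A.2}$$
Equation (A.1) also yields $\sum_iC_i^TK_i^T\phi_i=\sigma\Omega p$. Summing the blocks of $F^T\phi=\sigma\phi$ and using $W\mathbf 1=\mathbf 1$, we get
$$A^T\psi=\sigma(\psi+\Omega p).\tag{A.3}$$
Let $\tilde p=p-\Pi\psi$. Then (A.3) becomes
$$A_c^T\psi=\sigma\psi+\sigma(I+\Omega\Pi)^{-1}\Omega\tilde p.$$
Together with (A.2) and $\Pi=A\Pi A_c^T+Q$, this gives
$$\tilde p=\sigma A\tilde p+A\Pi(\sigma\psi-A_c^T\psi)=\sigma A[I-\Pi(I+\Omega\Pi)^{-1}\Omega]\tilde p=\sigma A_c\tilde p.$$
Since $\sigma A_c$ is stable, $\tilde p=0$. Hence $\psi\ne0$ and $A_c^T\psi=\sigma\psi$. So $\sigma$ is a common eigenvalue of $F$ and $A_c$. ∎

### B Verification of the Assumptions in Section 5

Assumptions 1 and 2 are clear. In terms of the blocks of $\bar P$, the optimal gain in [1] is
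$$K_i=A\Big[\bar P_i+\varepsilon\sum_{j\in\mathcal N_i}(\bar P_{ij}-\bar P_i)\Big]C_i^T(C_i\bar P_iC_i^T+R_i)^{-1}.$$
Substitute it into (4). At $\gamma=0$, the resulting equation has the solution $\bar P=0$. There the derivative of the right-hand side is $P\mapsto(W\otimes A)P(W\otimes A)^T$, which has spectral radius $1/4$. The implicit function theorem gives a solution with
$$\bar P=\gamma\,\mathbf 1\mathbf 1^T\otimes I+O(\gamma^2),\qquad K_i=\gamma AC_i^T+O(\gamma^2).$$
For small $\gamma$, the matrix $F$ is stable, and so $\bar P\ge0$.

By (4), $\mathrm{null}(\bar P)$ is $F^T$-invariant, and its elements satisfy $\phi_1+\phi_2=0$ and $K^T\phi=0$. On this space, $F^T$ acts as $\frac13I_2\otimes A$. If the space were nontrivial, it would contain a vector whose block $\phi_2$ is a nonzero multiple of a coordinate vector. This contradicts $K_2^T\phi_2=0$, since all entries of $K_2$ are nonzero. Hence $\bar P>0$.

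Finally, $\Omega=C_1^TC_1+C_2^TC_2$ and $\Pi=\gamma I+O(\gamma^2)$. The eight eigenvalues $A_{jj}$ and $A_{jj}/3$ of $W\otimes A$ are distinct. First-order perturbation shows that $F$ has the eigenvalues
$$A_{jj}\big(1-\tfrac12\gamma\Omega_{jj}\big)+O(\gamma^2)\qquad\text{and}\qquad A_{jj}/3+O(\gamma),$$
whereas $A_c$ has the eigenvalues $A_{jj}(1-\gamma\Omega_{jj})+O(\gamma^2)$. Since $\Omega_{jj}\ge1$, the two spectra are disjoint for small $\gamma>0$. Lemma 3 then gives (C1). ∎
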